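# A Short Convergence Proof for Inexact Stochastic ADMM in Nonconvex and Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Bai, Wang and Wang state an $\mathcal O(1/T)$ rate for a unified inexact stochastic ADMM with dual stepsize in $(0,2)$ and, under an error bound, almost sure convergence and a linear rate. We give a short proof with the same potential and the same parameter range. It rests on one observation: at every iterate, the augmented Lagrangian is touched from below by a paraboloid of fixed opening and controlled slope. No cluster point is needed, and the contraction estimate does not use weak convexity. Read literally, the linear convergence theorem is false in some cases; in particular, almost sure convergence needs summable noise. We give counterexamples for those cases and prove the others.

**Keywords:** nonconvex optimization, stochastic ADMM, error bound, linear convergence.

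## I. Introduction

Many regularized learning models couple a smooth loss to a nonsmooth penalty through a linear constraint:

$$\min_{x,y}\ F(x,y):=f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b. \tag{1}$$

Here $f:\mathbb R^{n_x}\to\mathbb R$ is smooth, $g:\mathbb R^{n_y}\to\mathbb R$ is locally Lipschitz, and neither need be convex. The unified inexact stochastic ADMM of [1] accepts any $x$-update that passes two tests in expectation, up to a noise level $\sigma^2/M$, where $M$ is the batch size.

Theorem 1 of [1] is an $\mathcal O(1/T)$ bound on stationarity. The main result, Theorem 2 of [1], assumes an error bound. It asserts that the iterates approach the stationary set almost surely, and that a potential $\mathcal P^k$ satisfies

$$\mathbb E\mathcal P^k-F^*\le \tilde C^{\,k}(\mathbb E\mathcal P^0-F^*)+\breve C\,\frac{\sigma^2}{M},\qquad F^*=\lim_k\mathbb E\mathcal P^k, \tag{2}$$

for some $\tilde C\in(0,1)$ and $\breve C>0$. We treat both theorems. The separate analysis of a hybrid inner solver in [1] is outside our scope.

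### A. Motivation and Related Work

The proof in [1] is modelled on the deterministic analysis of Bai, Zhang and Zhang [2]. It studies the limit points of the iterates and uses a cluster point to compare limiting values. It then expands the augmented Lagrangian block by block and controls the cross terms by weak convexity. We shorten this route using ideas from three lines of work.

- **Error bounds.** Combining descent, a cost-to-go estimate, an error bound and separated stationary values is the scheme of Luo and Tseng [3]. Jia et al. [4] use an error bound for deterministic nonconvex ADMM.
- **Testing the proximal subproblem.** Comparing its minimizer with a stationary point is a familiar step for proximal gradient methods [5], [6]. Wang et al. [7] exploit the fact that such a minimizer carries a proximal subgradient even when $g$ is nonconvex.
- **Dual stepsizes in $(0,2)$.** These appear in [8], [9]. Our dual estimate is the convexity argument of Boţ and Nguyen [9], with its two cases merged.

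Linear rates can also be derived from a Kurdyka–Łojasiewicz inequality [9], [10], which we do not need. The almost sure rates of [11] require descent along every sample path, which the tests of [1] do not provide.

**Table I.** Status of the assertions of [1].

| Assertion | Regime | Status |
|---|---|---|
| $\mathcal O(1/T)$ rate | $M$ of order $T$, as in [1] | Theorem 1 |
| A.s. convergence | summable noise | Theorem 2(i) |
| A.s. convergence | any nonsummable noise, e.g. fixed $M$ | false, Example 1 |
| (2) | $\sigma^2/M>0$ | Theorem 2(iii) |
| (2) | no noise, nonrandom run, nonstationary start | Theorem 2(iii) |
| (2) | no noise, with a random solver or a stationary start | false, Example 2 |
| (2) | constants independent of $M$ | Theorem 2(ii), with a remainder that Example 2 shows is needed |

### B. Contributions

Two questions guide this paper.

- *Can a single estimate replace the limit-point analysis and the blockwise expansion?*
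- *Which parts of the deterministic conclusion survive when the tests hold only in expectation?*

**One comparison inequality.** Lemma 2 compares the potential with the augmented Lagrangian at an arbitrary point. At the previous iterate, it confines each sample path to a level set. At a nearest stationary point, it gives the cost-to-go estimate. Its proof also supplies the subgradient bound.

**The range of validity.** Table I lists what is proved and what is refuted. The constants in Theorem 2(ii) depend on neither the noise nor the run.

### C. Notations

We write $w=(x,y,\lambda)$, $F(w)=F(x,y)$, $\|z\|_D^2=z^\top Dz$ and $a_+=\max\{a,0\}$. The step and the residual are

$$d^k=(d_x^k,d_y^k,d_\lambda^k)=w^{k+1}-w^k,\qquad r^k=Ax^k+By^k-b.$$

The smallest eigenvalue of $D$ is $\sigma_{\min}(D)$, and the smallest positive eigenvalue of $A^\top A$ is $\sigma_A$.

## II. Preliminaries

Throughout, $\partial$ is the Clarke subdifferential. We use three standard facts about a locally Lipschitz function $\phi$ [12]:

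- The graph of $\partial\phi$ is closed.
- If $h$ is continuously differentiable, then $\partial(\phi+h)=\partial\phi+\nabla h$.
- If $\phi(z')\ge\phi(z)+\langle v,z'-z\rangle-K\|z'-z\|^2$ for all $z'$, then $v\in\partial\phi(z)$.

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, and $\operatorname{Range}(B)\cup\{b\}\subseteq\operatorname{Range}(A)$.

For $\beta>0$, split the augmented Lagrangian as $\mathcal L_\beta(w)=g(y)+H(w)$, where

$$H(w)=f(x)-\lambda^\top(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

Since $H$ is $f$ plus a quadratic, $\nabla H$ is Lipschitz in all variables jointly, say with constant $\ell$. Hence

$$H(w')\ge H(w)+\langle\nabla H(w),w'-w\rangle-\tfrac\ell2\|w'-w\|^2. \tag{3}$$

The stationary set is

$$\Omega^*=\{w:\ A^\top\lambda=\nabla f(x),\ B^\top\lambda\in\partial g(y),\ Ax+By=b\}=\{w:\ 0\in\partial\mathcal L_\beta(w)\}.$$

It is closed, and $\mathcal L_\beta=F$ on it.

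## III. Inexact Stochastic ADMM

We recall the method of [1]. Its potential involves the preceding step, so we label the starting point $w^{-1}$ and perform the following updates for $k\ge-1$. As is implicit in [1], $\|w^k\|^2$ and $g(y^k)$ are taken to be integrable.

### A. The Update Rule of $y$

With $\mathcal D_y^k\succeq0$ and $\|\mathcal D_y^k\|\le c_y$, choose

$$y^{k+1}\in\arg\min_y\ \mathcal L_\beta(x^k,y,\lambda^k)+\tfrac\beta2\|y-y^k\|^2_{\mathcal D_y^k}. \tag{4}$$

### B. The Inexact Update of $x$

Put $\xi^{k+1}=\nabla_x\mathcal L_\beta(x^{k+1},y^{k+1},\lambda^k)$ and $\Delta_k=\|d_x^k\|^2+\|d_y^k\|^2$. Given $\mathcal D_x^k\succeq0$ and constants $c_x,\hat c_x>0$, any $x^{k+1}$ is accepted for which

$$\mathbb E\mathcal L_\beta(x^{k+1},y^{k+1},\lambda^k)\le\mathbb E\mathcal L_\beta(x^k,y^{k+1},\lambda^k)-\tfrac\beta2\mathbb E\|d_x^k\|^2_{\mathcal D_x^k}+\tfrac12\hat c_x^2\beta^2\nu_k, \tag{5}$$

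$$\mathbb E\|\xi^{k+1}\|^2\le c_x^2\beta^2(\nu_k+\mathbb E\Delta_k). \tag{6}$$

The noise levels $\nu_k\ge0$ are numbers with $\nu:=\sup_k\nu_k<\infty$. The tests of [1] are the conditional versions of (5) and (6) with $\nu_k=\sigma^2/M$, so they imply ours. Letting $\nu_k$ vary also accommodates the vanishing variances discussed there.

### C. The Update Rule of $\lambda$

With $s\in(0,2)$, set

$$\lambda^{k+1}=\lambda^k-s\beta r^{k+1}. \tag{7}$$

## IV. Convergence Analysis

The results of this section are proved in Section VII.

### A. Global Convergence and Sublinear Convergence

Fix $\tau\in(0,1)$ and let

$$\theta=|1-s|,\quad\psi_1=\frac{s^2}{(1-\theta)^2},\quad\psi_2=\frac{\theta}{1-\theta},\quad\kappa=\frac{1+\tau}{s\beta\sigma_A},\quad\hat A=4\kappa\psi_1c_x^2\beta^2 .$$

The parameter condition of [1] says that, for some $\gamma>0$ and all $k$,

$$\tfrac\beta2\sigma_{\min}(\mathcal D_x^k)\ge2\kappa\psi_1L^2+2\hat A+\gamma,\qquad\tfrac\beta2\sigma_{\min}(\mathcal D_y^k)\ge2\hat A+\gamma. \tag{8}$$

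With $\mathcal L^k=\mathcal L_\beta(w^k)$, the potential of [1] (with a missing transpose restored) is

$$\mathcal P^k=\mathcal L^k+\hat A\Delta_{k-1}+\kappa\psi_2\|A^\top d_\lambda^{k-1}\|^2. \tag{9}$$

We measure progress and stationarity by

$$S_k=\|w^k-w^{k-1}\|^2+\|\xi^k\|^2,\qquad R_k=\operatorname{dist}(0,\partial\mathcal L_\beta(w^k)).$$

The positive constants $c,C_0,C_1$ below depend only on the problem and the fixed parameters.

**Lemma 1 (Descent).** Under Assumption 1 and (8), for $k\ge1$,

$$\mathbb E\mathcal P^k+c\,\mathbb ES_k\le\mathbb E\mathcal P^{k-1}+C_0(\nu_{k-1}+\nu_{k-2}). \tag{10}$$

**Lemma 2 (Comparison).** Under Assumption 1, on every sample path and for $k\ge0$, we have $R_k^2\le C_1S_k$ and

$$\boxed{\ \mathcal P^k\le\mathcal L_\beta(w)+C_1\big(S_k+\|w-w^k\|^2\big)\quad\text{for all }w.\ } \tag{11}$$

The function $\mathcal L_\beta$ is affine in $\lambda$, so the lower bound on it assumed in [1] must be understood along the iterates. We need this only in expectation.

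**Theorem 1.** Suppose that Assumption 1 and (8) hold and that $\underline{\mathcal L}:=\inf_k\mathbb E\mathcal L^k>-\infty$. Then

$$\min_{1\le k\le T}\mathbb ER_k^2\le\frac{C_1}{cT}\Big(\mathbb E\mathcal P^0-\underline{\mathcal L}+2C_0\sum_{k=-1}^{T-1}\nu_k\Big).$$

This is $\mathcal O(1/T)$ if $\nu_k=\sigma^2/M$ with $M$ of order $T$, or if $\sum_k\nu_k<\infty$.

### B. Linear Convergence Rate

The following is Assumption 2 of [1].

**Assumption 2.**

(a) For each $\zeta\in\mathbb R$ there are $\epsilon,\tau_0>0$ such that
$$\operatorname{dist}(w,\Omega^*)\le\tau_0\operatorname{dist}(0,\partial\mathcal L_\beta(w))$$
whenever $\mathcal L_\beta(w)\le\zeta$ and $\operatorname{dist}(0,\partial\mathcal L_\beta(w))\le\epsilon$.

(b) The set $\Omega^*$ is nonempty, and there is $\omega^*>0$ such that points of $\Omega^*$ with different values of $F$ are at least $\omega^*$ apart.

(c) There are $\delta,\sigma_g>0$ such that
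$$g(y_1)\ge g(y_2)+\langle v,y_1-y_2\rangle-\sigma_g\|y_1-y_2\|^2\quad\text{for all }v\in\partial g(y_2),$$
whenever $y_1,y_2$ are within $\delta$ of each other and of the projection of $\Omega^*$ onto the $y$-coordinates.

For real numbers $\zeta$ and $F^*$, let $G$ be the closed set of points $w$ that satisfy $\mathcal L_\beta(w)\le\zeta$ and have a nearest point $\bar w\in\Omega^*$ with $F(\bar w)\le F^*$. Put

$$e_k=\mathbb E\mathcal P^k-F^*,\qquad\eta_k=\mathbb E\big[(\mathcal L^k-F^*)_+\mathbf 1_{\{w^k\notin G\}}\big].$$

**Theorem 2.** Suppose that the hypotheses of Theorem 1 and Assumption 2 hold.

**(i)** If $\sum_k\nu_k<\infty$, then almost surely $\operatorname{dist}(w^k,\Omega^*)\to0$ and $\mathcal P^k$ converges to a value of $F$ on $\Omega^*$. Moreover, $\mathbb E\mathcal P^k$ has a finite limit.

**(ii)** For all $\zeta,F^*\in\mathbb R$ there are $\tilde C\in(0,1)$ and $\breve C>0$, independent of the run and of the noise levels, such that

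$$e_k\le\tilde Ce_{k-1}+(1-\tilde C)(\breve C\nu+\eta_k),\qquad k\ge1. \tag{12}$$

In particular, if $w^k\in G$ a.s. for all $k>k_0$, then $e_k\le\tilde C^{\,k-k_0}e_{k_0}+\breve C\nu$ for $k\ge k_0$.

**(iii)** Let $F^*=\lim_k\mathbb E\mathcal P^k$ exist and be finite. Suppose either that $\nu>0$, or that $\nu=0$, the run is nonrandom and $w^0\notin\Omega^*$. Then there are $\tilde C\in(0,1)$ and $\breve C>0$, depending on the run, such that

$$\mathbb E\mathcal P^k-F^*\le\tilde C^{\,k}(\mathbb E\mathcal P^0-F^*)+\breve C\nu,\qquad k\ge0. \tag{13}$$

In the second case, $w^k$ also converges R-linearly to a point of $\Omega^*$.

**Remark 1.** Inequality (13) is (2). For $\nu>0$ and run-dependent constants it expresses only boundedness, so the quantitative statement for noisy runs is part (ii).

The argument of [1] applies the error bound at one nonrandom level. When taking expectations, it also treats the nearest stationary value as being at most $F^*$ on every path. Together these steps presuppose $w^k\in G$, and under that premise part (ii) gives (2) with constants independent of $M$.

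In general $\eta_k$ cannot be discarded. If $\mathcal L^k\ge F^*$ a.s., then $\eta_k\le e_k$, so any rate for $e_k$ forces the same rate for $\eta_k$.

## V. Counterexamples

Both examples use $x=(x_1,t)$, $A=(1,0)$, $B=0$, $b=0$, $g=0$ and

$$f(x)=\varphi(t):=\int_0^{|t|}|\sin u|\,du .$$

Here $L=1$ and $\Omega^*=\{x_1=\lambda=0,\ t\in\pi\mathbb Z\}$. Assumptions 1 and 2 hold, because $\nabla\mathcal L_\beta=(\beta x_1-\lambda,\varphi'(t),0,-x_1)$ and $|\varphi'(t)|\ge\frac2\pi\operatorname{dist}(t,\pi\mathbb Z)$.

Take $s=1$, $c_x=4/\beta$ and $\hat c_x=1/\beta$. Let both proximal matrices be $(p/\beta)I$ for a fixed $p>0$. Then $\kappa$ and $\hat A$ are $\mathcal O(1/\beta)$, so (8) holds for large $\beta$.

The runs below keep $x_1=y=\lambda=0$, so $\mathcal L^k=\varphi(t_k)\ge0$. With $h_k=t_{k+1}-t_k$, the tests become

$$\mathbb E\varphi(t_{k+1})\le\mathbb E\varphi(t_k)-\tfrac p2\mathbb Eh_k^2+\tfrac12\nu_k,\qquad\mathbb E\varphi'(t_{k+1})^2\le16(\nu_k+\mathbb Eh_k^2). \tag{14}$$

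Both examples also satisfy the conditional form of (14) required in [1].

### A. Nonsummable Noise

**Example 1.** Let $p=2$. Solving the linearized $x$-subproblem of [1] exactly, with gradient error $z_k$, gives $2h_k=-\varphi'(t_k)-z_k$. Take the $z_k$ independent and centred, with $|z_k|\le1$ and $\mathbb Ez_k^2\le\nu_k$. Smoothness gives

$$\varphi(t_{k+1})\le\varphi(t_k)-h_k^2+\tfrac12z_k^2,\qquad|\varphi'(t_{k+1})|\le3|h_k|+|z_k|,$$

so (14) holds.

Suppose that $\operatorname{dist}(w^k,\Omega^*)\to0$ on some path. Then $\varphi'(t_k)\to0$ and $\operatorname{dist}(h_k,\pi\mathbb Z)\to0$. Since $|h_k|\le1$, this forces $h_k\to0$, and hence $z_k\to0$. By the second Borel–Cantelli lemma, that event has probability zero when $\sum_k\mathbb P(|z_k|=1)=\infty$.

This happens for ordinary minibatches of any fixed size $M$, drawn i.i.d. from the two components $\varphi(t)\pm t$. In that case $z_k$ is a mean of $M$ random signs and $\nu_k=1/M$. It also happens for any prescribed nonsummable sequence $(\nu_k)$: take $z_k$ symmetric in $\{0,\pm1\}$ with $\mathbb P(|z_k|=1)=\min\{\nu_k,1\}$. Thus summability is exactly the condition on $(\nu_k)$ that guarantees almost sure convergence.

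### B. Waiting at a Higher Stationary Value

**Example 2.** Let $p=1/3$, and let $N$ be a random positive integer with $\mathbb P(N\ge k)=1/k$. Set

$$t_{-1}=2\pi,\qquad t_0=\tfrac{3\pi}2,\qquad t_k=\pi\ \ (1\le k\le N),\qquad t_k=0\ \ (k>N).$$

The three nonzero moves have lengths $\pi/2,\pi/2,\pi$ and decrease $\varphi$ by $1,1,2$. So (14) holds on every path with $\nu_k=0$.

The potential is uniformly bounded and eventually zero, so $F^*=0$. However, $\mathbb E\mathcal P^k\ge2/k$, and (13) fails for this noiseless random run. The same run is admissible with $\nu_k=\sigma^2/M$ for every $M$. Letting $M\to\infty$ shows that no pair of constants in (2) serves all $M$.

Finally, take the nonrandom run with $t_{-1}=t_0=t_1=\pi$ and $t_k=0$ afterwards. It has $\mathcal P^1=\mathcal P^0>F^*$, so part (iii) needs $w^0\notin\Omega^*$.

## VI. Conclusion

The convergence theory of inexact stochastic ADMM follows from the descent inequality (10) and the comparison inequality (11). Almost sure convergence needs summable noise, and a uniform linear rate in expectation needs control of the paths that linger at higher stationary values. Estimating $\eta_k$ for particular solvers is a natural next step.

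## References

[1] Y. Zeng, J. Bai, S. Wang, and Z. Wang, "A unified inexact stochastic ADMM for composite nonconvex and nonsmooth optimization," arXiv:2403.02015, 2024.

[2] J. Bai, M. Zhang, and H. Zhang, "An inexact ADMM for separable nonconvex and nonsmooth optimization," *Comput. Optim. Appl.*, 2025.

[3] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," *Ann. Oper. Res.*, vol. 46, 1993.

[4] Z. Jia, X. Gao, X. Cai, and D. Han, "Local linear convergence of the alternating direction method of multipliers for nonconvex separable optimization problems," *J. Optim. Theory Appl.*, vol. 188, 2021.

[5] P. Tseng and S. Yun, "A coordinate gradient descent method for nonsmooth separable minimization," *Math. Program.*, vol. 117, 2009.

[6] B. Wen, X. Chen, and T. K. Pong, "Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems," *SIAM J. Optim.*, vol. 27, 2017.

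[7] X. Wang, J. J. Ye, X. Yuan, S. Zeng, and J. Zhang, "Perturbation techniques for convergence analysis of proximal gradient method and other first-order algorithms via variational analysis," arXiv:1810.10051, 2018.

[8] M. L. N. Gonçalves, J. G. Melo, and R. D. C. Monteiro, "Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems," arXiv:1702.01850, 2017.

[9] R. I. Boţ and D.-K. Nguyen, "The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates," arXiv:1801.01994, 2018.

[10] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," arXiv:1602.02915, 2016.

[11] Z. Yang, L. Jiang, T. Liu, and M.-C. Yue, "An error bound-based convergence analysis framework for a class of randomized algorithms," arXiv:2603.17438, 2026.

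[12] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

## VII. Supplementary

### A. Proof of Lemma 1

By (7) and the definition of $\xi^{k+1}$,

$$A^\top\lambda^{k+1}=(1-s)A^\top\lambda^k+s\big(\nabla f(x^{k+1})-\xi^{k+1}\big).$$

Put $u^k=A^\top d_\lambda^k$. Subtracting consecutive identities gives, for $k\ge0$,

$$u^k=(1-s)u^{k-1}+s\delta^k,\qquad\delta^k=\nabla f(x^{k+1})-\nabla f(x^k)+\xi^k-\xi^{k+1}.$$

Thus $u^k$ is a convex combination of $\pm u^{k-1}$ and $s\delta^k/(1-\theta)$, with weights $\theta$ and $1-\theta$. Convexity of the squared norm, followed by division by $1-\theta$, yields

$$(1+\psi_2)\|u^k\|^2\le\psi_2\|u^{k-1}\|^2+\psi_1\big(2L^2\|d_x^k\|^2+4\|\xi^k\|^2+4\|\xi^{k+1}\|^2\big).$$

Since $d_\lambda^k\in\operatorname{Range}(A)$, we have $\|u^k\|^2\ge\sigma_A\|d_\lambda^k\|^2$. Multiply the last display by $\kappa$, take expectations and use (6):

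$$\mathbb E\Big[\tfrac{1+\tau}{s\beta}\|d_\lambda^k\|^2+\kappa\psi_2\|u^k\|^2\Big]\le\mathbb E\Big[\mathcal P^k-\mathcal L^k+2\kappa\psi_1L^2\|d_x^k\|^2+\hat A\Delta_k\Big]+\hat A(\nu_k+\nu_{k-1}).$$

The three updates (4), (5) and (7) give

$$\mathbb E\mathcal L^{k+1}\le\mathbb E\Big[\mathcal L^k-\tfrac\beta2\|d_y^k\|^2_{\mathcal D_y^k}-\tfrac\beta2\|d_x^k\|^2_{\mathcal D_x^k}+\tfrac1{s\beta}\|d_\lambda^k\|^2\Big]+\tfrac12\hat c_x^2\beta^2\nu_k .$$

Add these two inequalities, add $\hat A\,\mathbb E\Delta_k$ to both sides, and apply (8). With $\mu=\min\{\gamma,\tau/(s\beta)\}$, the result is

$$\mathbb E\mathcal P^{k+1}+\mu\,\mathbb E\|d^k\|^2\le\mathbb E\mathcal P^k+\big(\hat A+\tfrac12\hat c_x^2\beta^2\big)\nu_k+\hat A\nu_{k-1}.$$

By (6), $\mathbb ES_{k+1}\le(1+c_x^2\beta^2)(\mathbb E\|d^k\|^2+\nu_k)$. Hence (10) holds with $c=\mu/(1+c_x^2\beta^2)$ and $C_0=\hat A+\frac12\hat c_x^2\beta^2+\mu$. ∎

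### B. Proof of Lemma 2

Let $k\ge-1$. By (4), $y^{k+1}$ minimizes $g+q$, where

$$q(y)=H(x^k,y,\lambda^k)+\tfrac\beta2\|y-y^k\|^2_{\mathcal D_y^k}.$$

The gradient of $q$ is $(\ell+\beta c_y)$-Lipschitz. Therefore, for all $y$,

$$g(y)-g(y^{k+1})\ge q(y^{k+1})-q(y)\ge-\langle\nabla q(y^{k+1}),y-y^{k+1}\rangle-\tfrac{\ell+\beta c_y}2\|y-y^{k+1}\|^2 .$$

Adding (3), based at $w^{k+1}$, produces the supporting paraboloid

$$\mathcal L_\beta(w)\ge\mathcal L^{k+1}+\langle v,w-w^{k+1}\rangle-\big(\ell+\tfrac{\beta c_y}2\big)\|w-w^{k+1}\|^2\quad\text{for all }w. \tag{15}$$

Its slope is

$$v=\nabla H(w^{k+1})-\big(0,\nabla q(y^{k+1}),0\big)=\Big(\xi^{k+1}-A^\top d_\lambda^k,\ \ B^\top(\beta Ad_x^k-d_\lambda^k)-\beta\mathcal D_y^kd_y^k,\ \ \tfrac1{s\beta}d_\lambda^k\Big).$$

So $\|v\|^2$ is at most a fixed multiple of $S_{k+1}$. By (9), so is $\mathcal P^{k+1}-\mathcal L^{k+1}$.

Inequality (15) shows that $v\in\partial\mathcal L_\beta(w^{k+1})$, which gives the bound on $R_{k+1}$. Inserting $\langle v,z\rangle\ge-\frac12\|v\|^2-\frac12\|z\|^2$ into (15) gives (11). ∎

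### C. Proof of Theorem 1

Sum (10) and use $\mathcal P^T\ge\mathcal L^T$:

$$c\sum_{k=1}^T\mathbb ES_k\le\mathbb E\mathcal P^0-\underline{\mathcal L}+2C_0\sum_{k=-1}^{T-1}\nu_k. \tag{16}$$

The claim follows from $R_k^2\le C_1S_k$. ∎

### D. Proof of Theorem 2

**Part (i).** By (10), $\mathbb E\mathcal P^k$ is nonincreasing up to summable errors. It is bounded below, so it converges. By (16), $\sum_kS_k<\infty$ almost surely. Fix a path on which this holds. On it, $R_k\to0$ and $d^k\to0$.

Taking $w=w^{k-1}$ in (11) gives $\mathcal L^k\le\mathcal L^{k-1}+2C_1S_k$, so $\sup_k\mathcal L^k<\infty$. Let $\bar w^k$ be a point of $\Omega^*$ nearest to $w^k$. Assumption 2(a), applied at this path's level $\sup_k\mathcal L^k$, yields $\|w^k-\bar w^k\|\to0$.

It follows that $\|\bar w^{k+1}-\bar w^k\|\to0$. By Assumption 2(b), $F(\bar w^k)$ equals a single value $F_\infty$ for all large $k$. For such $k$,

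$$F_\infty-\big(\sigma_g+\tfrac\ell2\big)\|w^k-\bar w^k\|^2\le\mathcal L^k\le\mathcal P^k\le F_\infty+C_1\big(S_k+\|w^k-\bar w^k\|^2\big).$$

The right inequality is (11) with $w=\bar w^k$. The left one is the sum of (3) and Assumption 2(c), both based at $\bar w^k$. Their linear terms cancel, because $\nabla H(\bar w^k)=(0,-B^\top\bar\lambda^k,0)$ and $B^\top\bar\lambda^k\in\partial g(\bar y^k)$. Hence $\mathcal P^k\to F_\infty$.

**Part (ii).** Take $\epsilon$ and $\tau_0$ from Assumption 2(a) at level $\zeta$, and put

$$\Gamma=C_1\big(1+C_1\tau_0^2+(\zeta-F^*)_+/\epsilon^2\big).$$

We claim that, on every path,

$$\mathcal P^k-F^*\le\Gamma S_k+(\mathcal L^k-F^*)_+\mathbf 1_{\{w^k\notin G\}}. \tag{17}$$

If $w^k\in G$ and $R_k\le\epsilon$, apply (11) at a nearest stationary point $\bar w$ with $F(\bar w)\le F^*$, and use $\|\bar w-w^k\|^2\le\tau_0^2C_1S_k$.

Otherwise, apply (11) at $w=w^k$ to get $\mathcal P^k-F^*\le C_1S_k+(\mathcal L^k-F^*)_+$. This proves (17) when $w^k\notin G$. When $w^k\in G$ and $R_k>\epsilon$, the last term is at most $(\zeta-F^*)_+C_1S_k/\epsilon^2$, and (17) follows again.

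Take expectations in (17) and use (10):

$$e_k\le\frac\Gamma c\,(e_{k-1}-e_k+2C_0\nu)+\eta_k .$$

This is (12), with $\tilde C=\Gamma/(\Gamma+c)$ and $\breve C=2C_0\Gamma/c$. When $\eta_k=0$ for $k>k_0$, iterating (12) gives the stated bound.

**Part (iii).** If $\nu>0$, the sequence $(e_k)$ is bounded, and we may take $\tilde C=\frac12$ and $\breve C=(1+2\sup_k|e_k|)/\nu$.

Now let $\nu=0$ and let the run be nonrandom. By (10), $e_k$ decreases to $0$. In the proof of part (i) we then have $F_\infty=F^*$. With $\zeta=\sup_k\mathcal L^k$, there is therefore $k_0\ge1$ such that $w^k\in G$ for $k>k_0$. Part (ii) gives $\rho\in(0,1)$ with $e_k\le\rho e_{k-1}$ for these $k$.

If $S_1=0$, then $w^1=w^0$ and $R_1=0$, contradicting $w^0\notin\Omega^*$. So $S_1>0$, and (10) gives $0\le e_1<e_0$. Set

$$\tilde C=\max\{\rho,\ (e_1/e_0)^{1/k_0}\}<1 .$$

For $1\le k\le k_0$ we have $e_k\le e_1\le\tilde C^{\,k_0}e_0\le\tilde C^{\,k}e_0$. The contraction extends this to all $k$, which proves (13).

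Finally, (10) gives $\|d^k\|^2\le S_{k+1}\le e_k/c$. The steps thus decay geometrically, and $w^k$ converges R-linearly. By part (i), its limit lies in the closed set $\Omega^*$. ∎
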